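# The Cost of Read-Only Accesses in Sharded Transaction Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transaction in a sharded blockchain may check an account without updating it, and two such checks do not conflict. We ask how these read-only accesses affect batch scheduling in the model of Adhikari, Busch and Popovic. In that model a transaction accesses at most $k$ objects within distance $d$ of its home shard. It holds them, without interruption, for a time proportional to the distance of its farthest object. Let $L$ be the larger of the longest duration of a transaction and the largest total duration of the writers of one object.

We give a deterministic polynomial-time centralized scheduler with makespan $O(k\min\{k\log k,\log d\}\cdot L)$ on every shard graph. This is an $O(k^2\log k)$ approximation, whatever the distances and the number of readers. For all $k,d\ge2$ we construct batches on which every schedule needs this makespan, up to a constant factor. Finally, for every $\epsilon>0$ and every sufficiently large constant $k$, no polynomial-time scheduler is a $k^{2-\epsilon}$ approximation unless NP = ZPP. Without read-only accesses, or with equal distances, an $O(k)$ approximation is easy. The two features together therefore raise the exponent of $k$ from one to two.

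## I. Introduction

Sharding divides the nodes of a blockchain into $s$ groups, called shards, and gives each shard a part of the accounts (objects). A transaction starts at its *home shard* and commits through an exchange of votes with the shards that hold its objects. The exchange takes longer when those shards are far away, and conflicting transactions must wait for it. A scheduler chooses start times so that a batch finishes as early as possible.

Adhikari, Busch and Popovic [1] study this problem on a weighted shard graph of diameter $D$. When each transaction accesses at most $k$ objects within distance $d$, they obtain an $O(kd)$ approximation. They also sort transactions into *buckets* by distance and run one bucket after another. This costs a logarithmic factor and yields $O(k\sqrt d\log D)$ on the line.

The transactions of [1] may contain condition checks that update nothing, and a conflict there requires at least one writer. The analysis, however, bounds the optimum by the number of transactions that access one object. That bound applies when all accesses are updates. It fails for checks, since any number of transactions can read one object at the same time. In general only the writers of an object give a lower bound.

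This leads to our question. *Does the load of the writers still determine the optimal makespan, and is the logarithmic cost of the buckets necessary?*

The difficulty is that a distant reader needs a long stretch of time in which none of its objects is written. A few short writers can destroy every such stretch. The short writers cannot simply be scheduled last, because an object may have so many readers that it is never free.

### A. Contributions

Let $L$ be as in the abstract. We show that only the $O(k\log k)$ longest buckets cost anything asymptotically, and that this many can be necessary. All results concern the uninterrupted commit procedure of [1], stated in Section III. Table I summarizes them.

| Setting | Worst-case makespan divided by $L$ | Polynomial-time approximation |
|---|---|---|
| No read-only accesses (standard) | $O(k)$ | $O(k)$ |
| Equal distances (standard) | $O(k)$ | $O(k)$ |
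| General case, upper bound (Theorem 1) | $O(k\min\{k\log k,\log d\})$ | $O(k\min\{k\log k,\log d\})$ |
| General case, lower bounds (Theorems 2, 3) | $\Omega(k\min\{k\log k,\log d\})$ | no $k^{2-\epsilon}$ for large constant $k$, unless NP = ZPP |

*Table I: Summary of the bounds.*

- **Centralized Scheduler with Frames:** On every shard graph we compute, in deterministic polynomial time, a schedule of makespan $O(k\min\{k\log k,\log d\}\cdot L)$. For constant $k$ this is a constant approximation.
- **Matching Lower Bound:** For all $k,d\ge2$, some batch needs makespan $\Omega(k\min\{k\log k,\log d\}\cdot L)$, even though each shard holds only one object or one transaction.
- **Approximation Hardness:** For every $\epsilon>0$ and every sufficiently large constant $k$, a polynomial-time $k^{2-\epsilon}$ approximation would imply NP = ZPP.

**Paper Organization:** Section II discusses related work and Section III gives the model. Section IV collects the standard bounds, and Section V presents the new scheduler. Sections VI and VII prove the lower bound and the hardness result. Section VIII concludes.

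## II. Related Work

The vote-based commit procedure of [1] is of the kind used in ByShard [3]. The authors of [1] later treated dynamic arrivals [2]. They showed that approximation within $(\min\{k,\sqrt s\})^{1-\epsilon}$ is NP-hard, which is the strongest earlier hardness in terms of $k$ that we know. They also removed the dependence on $d$ by moving to a *stateful* model, in which a leader collects account states and decides transactions itself. Multiversion protocols [4] are another way to change the commit procedure. Here the procedure stays fixed.

Read-write conflicts between transactions of unequal durations also arise inside a single validator. Hay and Friedman [5] prove NP-hardness and show that minimum coloring no longer gives an optimal schedule. Karmegam, Kiffer and Fernández Anta [6] give integer programs and heuristics for related problems. In transactional memory, Attiya and Milani [7] and Sharma and Busch [8] study workloads with reads, with competitive ratios that depend on the total number of objects. We know of no earlier bound for this problem that depends on $k$ alone, and of no hardness superlinear in $k$.

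Our scheduler uses list scheduling [9], the rounding method of Beck and Fiala [10], and almost independent sample spaces [14], [15]. Its coloring step combines that rounding with the color reduction of Linial [11] and Kuhn [12]. Its removal of frequent sets of objects resembles the spread argument for sunflowers [13].

The lower bound borrows from Feige and Scheideler [16] the idea that jobs working at very different time scales can overlap only a little. Mastrolilli and Svensson [17] turned that idea into hardness for job shops, starting from a theorem of Khot [18]. We follow their plan, with a degree reduction in the manner of Trevisan [19]. Their jobs are chains with precedence constraints. Our transactions have none, so the separation must be forced through reads.

## III. Technical Preliminaries

**Blockchain Sharding Model.** The shards form a complete graph $G_s$ whose integer edge weights are communication delays, measured in rounds. Each object resides in one shard. As in [1], a leader knows the batch $\mathcal T$, and the time to compute and announce the schedule is not counted. We assume $k,d\ge2$. Logarithms are base 2.

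**Transactions.** A transaction $T$ updates a set $W(T)$ of objects and only reads a disjoint set $R(T)$, where $|W(T)|+|R(T)|\le k$. Let $d(T)\le d$ be the largest distance from its home shard to one of its objects, taken to be at least 1. The four commit steps of [1] give $T$ the *duration* $p(T)=4d(T)$. For a set $A$ of transactions, $p(A)$ is its total duration.

**Example 1.** The transaction "move 40 coins from $a$ to $b$ if the price stored in $c$ is at least 2" has $W=\{a,b\}$ and $R=\{c\}$.

**Definition 1 (Schedule).** Two transactions *conflict* if one writes an object that the other accesses. A *schedule* gives each $T$ an interval $[t,t+p(T))$ with $t\ge0$, so that conflicting transactions get disjoint intervals. Its *makespan* is the largest right endpoint.

**Definition 2 (Write Load).** Let $\mathrm{load}_A(o)$ be the total duration of the members of $A$ that write $o$, and let $\mathrm{load}(A)=\max_o\mathrm{load}_A(o)$. Put
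$$L=\max\{\mathrm{load}(\mathcal T),\ \max_Tp(T)\}.$$

**Star Instances.** Any access sets and any positive integers $d(T)$ can be realized in a metric. Give every object its own shard, of radius $1/2$, and every transaction its own home shard, of radius $d(T)-1/2$. Let the distance between two shards be the sum of their radii. Sections VI and VII use these *star instances*.

## IV. Centralized Scheduler with Buckets

The facts in this section are standard.

**Lemma 1 (Lower Bound).** *Every schedule has makespan at least $L$.*

*Proof.* Every transaction must run, and the writers of an object conflict pairwise. ∎

**Lemma 2 (List Scheduling).** *Suppose that every member of $A$ writes some object, and that no object written in $A$ lies in a set $R(T)$ with $T\in A$. Then $A$ can be scheduled with makespan at most $\max_{T\in A}\sum_{o\in W(T)}\mathrm{load}_A(o)$.*

*Proof.* Start a waiting transaction whenever it conflicts with no running one. Until $T$ finishes, some writer of an object of $W(T)$ is always running. ∎

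**Lemma 3 (One Bucket).** *Suppose that every member of $A$ writes some object and has duration in $(p/2,p]$, and that $\mathrm{load}(A)\le\Lambda$. Then $A$ can be scheduled with makespan at most $4k\Lambda$.*

*Proof.* Draw an arc from $T$ to every other transaction that writes an object accessed by $T$. Every conflict gives an arc. An object has fewer than $2\Lambda/p$ writers, and $T$ is itself a writer, so out-degrees are at most $2k\Lambda/p-1$. Every subgraph of the conflict graph therefore has a vertex of degree at most $4k\Lambda/p-2$. Greedy coloring in reverse order of removal uses at most $4k\Lambda/p$ colors, and each color takes at most $p$ rounds. ∎

Transactions that write nothing can run together within $L$ rounds. The others fall into $O(\log d)$ buckets.

**Corollary 1.** *A schedule of makespan $O(kL\log d)$ can be computed in polynomial time.*

## V. Centralized Scheduler with Frames

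Round $k$ up to a power of two, and put
$$r=16k^2,\qquad \Pi=r^k.$$
Section V-C fixes a number $N$, depending only on $k$, with $\Pi^2\le N\le k^{O(k)}$.

Algorithm 1 runs the $\lceil\log N\rceil$ longest buckets separately. It places the shorter transactions, of all durations, into $N$ consecutive *frames*. Inside a frame no object is both read and written, so Lemma 2 applies. Some transactions are postponed, but they carry at most half of the load bound.

> **Algorithm 1: SchedulerWithFrames**
>
> 1. Run together all transactions that write nothing. Let $A$ be the rest, and set $\Lambda\leftarrow L$.
> 2. While $A\neq\emptyset$:
>    - *Phase 1.* For $0\le j<\lceil\log N\rceil$, run the members of $A$ with duration in $(\Lambda/2^{j+1},\Lambda/2^j]$ by Lemma 3, and remove them from $A$.
>    - *Phase 2.* If $|A|\le N$, run its members one after another and stop. Otherwise form tokens (Section V-A) and color them (Section V-B). Run the good transactions in frames (Section V-C), and remove them from $A$.
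>    - Set $\Lambda\leftarrow\Lambda/2$.

In Sections V-A to V-C, every member of $A$ writes some object and has duration at most $\Lambda/N$, and $\mathrm{load}(A)\le\Lambda$. We use the following form of Beck–Fiala rounding twice.

**Lemma 4 (Rounding).** *Suppose that each item has a probability distribution on finitely many options, and that each option has a nonnegative cost vector of $\ell_1$ norm at most $\beta$. In polynomial time one can choose one option per item so that, in every coordinate, the total cost exceeds its expectation by at most $2\beta$.*

*Proof.* Treat the probabilities as variables, and suppose that $F>0$ of them are fractional. Call a coordinate *live* if the costs of the fractional options in it sum to more than $2\beta$. Fewer than $F/2$ coordinates are live, and at most $F/2$ items have a fractional variable. So some nonzero change of the fractional variables preserves the sum of every item and the value of every live coordinate. Move in that direction until a variable reaches 0 or 1, and repeat. A coordinate is unchanged while live, and grows by at most $2\beta$ afterwards. ∎

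### A. Tokens

We want each object to be written in only a small fraction of the frames. If objects chose their frames independently, transactions with many written objects in common would crowd into the same few frames. We therefore let frequent sets of objects choose together.

Put $w_j=\Lambda r^{1-j}$. Initially every $o\in W(T)$ is *free in* $T$. For $j=k,k-1,\dots,2$, repeat the following step as long as possible.

- Find a set $K$ of $j$ objects such that the transactions in which all of $K$ is free have total duration at least $w_j$. Take an inclusion-minimal set of these transactions with total duration at least $w_j$. Create a new *token* with support $K$, let these transactions *hold* it, and declare $K$ no longer free in them.

Finally, create for each object $o$ one token with support $\{o\}$, held by all transactions in which $o$ is still free.

The supports of the tokens held by $T$ partition $W(T)$. For a token $a$, write $a\ni o$ if its support contains $o$, write $|a|$ for the size of its support, and put $w_a=w_{|a|}$. For a set $X$ of tokens, let $\|X\|=\sum_{a\in X}|a|$.

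**Lemma 5 (Tokens).**

*(a) Every object $o$ satisfies $\sum_{a\ni o}w_a\le2\Lambda$. In particular, $o$ lies in at most $\Pi$ tokens.*

*(b) For every nonempty set $X$ of tokens, the transactions holding all of $X$ have total duration at most $2\Lambda r^{1-\|X\|}$.*

*Proof.* (a) The tokens containing $o$ have disjoint sets of holders, all of which write $o$. If $|a|\ge2$, the holders of $a$ have total duration at least $w_a$. The single token of size one adds $w_1=\Lambda$. The count follows from $w_a\ge\Lambda r^{1-k}$.

(b) For one token, this follows from the load bound if its size is one. Otherwise it follows from minimality, since every duration is at most $\Lambda/N\le w_k$.

Now let $|X|\ge2$, and suppose that $X$ has a common holder. Then its supports are disjoint and $j=\|X\|\le k$. All tokens of $X$ have size less than $j$, so they were created after stage $j$. When that stage ended, the union of their supports was free in every common holder. These holders thus have total duration less than $w_j$. ∎

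### B. Coloring the Tokens

There may be far more tokens than frames, so tokens must share their random choices. Tokens of equal color will do so, and we need to limit the harm this causes.

For each $T\in A$, define weights $\nu_T(a,b)$ on ordered pairs of distinct tokens in which $a$ is held by $T$. Start from zero and make two kinds of additions.

1. Add 1 if $b$ contains an object accessed by $T$.
2. For each $o\in W(T)$ and each writer $T'\in A$ of $o$ that holds $b$, add $\Pi^2p(T')/\Lambda$.

By Lemma 5(a), the weights of $T$ sum to at most $k^2\Pi+k^3\Pi^2\le\Gamma$, where $\Gamma=2k^3\Pi^2$.

Given a coloring of the tokens, call $T$ *good* if its monochromatic pairs have total weight less than 1. Say that $T'$ *clashes* with $T$ if a token of $T$ and a different token of $T'$ have the same color. A good $T$ has two properties.

- **(G1)** Each token of $T$ differs in color from every other token containing an object accessed by $T$.
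- **(G2)** The sum of $p(T')$, over all $o\in W(T)$ and all writers $T'$ of $o$ that clash with $T$, is at most $\Lambda/\Pi^2$.

A token can occur as $b$ for arbitrarily many readers. The next proof handles this by charging every collision to the choice made by $a$ alone.

**Lemma 6 (Coloring).** *The tokens can be colored with $Q=(64k\Gamma)^4$ colors so that the transactions that are not good have load at most $\Lambda/2$. The running time is polynomial in the input size and $k^k$.*

*Proof.* Let $\ell_0=64k\Gamma$, which is a power of two. Give the tokens distinct $\ell$-bit colors, for the least possible $\ell=2^i\ell_0$ with $i\ge0$. We describe a step that turns $\ell$-bit colors into at most $\ell^4$ colors. Since $4\log\ell\le\ell/2$, we can apply it with $\ell,\ell/2,\dots,\ell_0$ in turn.

Read the color of $a$ as a polynomial $f_a$ of degree less than $\ell$, with coefficients 0 and 1, over the field with $\ell^2$ elements. Token $a$ chooses a field element $z$ and takes the new color $(z,f_a(z))$. Say that the choice *endangers* $(a,b)$ if $f_a\ne f_b$ and $f_a(z)=f_b(z)$. A pair $(a,b)$ can become newly monochromatic only if the choice of $a$ endangers it. A uniform $z$ does so with probability at most $1/\ell$.

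Give the choice a cost vector indexed by objects. Its entry at $o$ is the sum of $p(T)\nu_T(a,b)$ over the writers $T$ of $o$ that hold $a$ and the endangered pairs $(a,b)$. The holders of $a$ have total duration at most $\Lambda$, and each writes at most $k$ objects. The average $\ell_1$ norm of the cost is therefore at most $k\Gamma\Lambda/\ell$.

Keep only the choices of norm at most $2k\Gamma\Lambda/\ell$. At least half remain. If every token chooses uniformly among them, the expected total cost at any object is at most $2\Gamma\Lambda/\ell$. Lemma 4 gives choices whose total cost at every object is at most $(2+4k)\Gamma\Lambda/\ell\le5k\Gamma\Lambda/\ell$.

Over all steps, the cost at $o$ is at most $10k\Gamma\Lambda/\ell_0\le\Lambda/2$. Every pair that ends monochromatic was endangered in some step. Hence each writer $T$ of $o$ that is not good contributes at least $p(T)$ to this cost. ∎

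### C. Frames

We use the following result [14], [15]. Given $n\ge t\ge2$ and $0<\gamma<1$, there is an explicit list of $(t\log n/\gamma)^{O(1)}$ strings in $\{0,1\}^n$ in which every pattern on $j\le t$ positions has frequency within $\gamma$ of $2^{-j}$. The list can be built in time polynomial in its size.

Take $n=Q\log\Pi$, $t=2\log\Pi$ and $\gamma=1/(4\Pi^2)$. Let $N$ be the length of the list, and call its strings *frames*. In a uniformly random frame, a pattern on $j\le2\log\Pi$ positions has probability between $\frac34 2^{-j}$ and $\frac54 2^{-j}$. In particular $\Pi^2\le N\le k^{O(k)}$.

Each color owns $\log\Pi$ positions. Put
$$\rho_a=k\,r^{-|a|}=\frac{w_a}{16k\Lambda}.$$
Token $a$ is *active* in a frame if the first $\log(1/\rho_a)$ positions of its color are zero. A transaction is active if all its tokens are. Write $\rho(X)=\prod_{a\in X}\rho_a$, and let $\pi(T)\ge1/\Pi$ be this product over the tokens of $T$. For a frame $f$, define
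$$y_f(o)=\sum_{\substack{T'\text{ good, writes }o,\\ \text{active in }f}}\frac{p(T')}{\pi(T')},\qquad Y_f(T)=\sum_{o\in W(T)}y_f(o).$$

A frame $f$ is *usable* for a good $T$ if three conditions hold:

- $T$ is active in $f$;
- no token containing an object of $R(T)$ is active in $f$;
- $Y_f(T)\le480k^2\Lambda$.

**Lemma 7 (Usable Frames).** *A good transaction $T$ has at least $N\pi(T)/4$ usable frames.*

*Proof.* Choose $f$ uniformly. By (G1) the tokens of $T$ have distinct colors, so $T$ is active with probability at least $\frac34\pi(T)$.

Let $b$ be a token containing an object of $R(T)$. By (G1), $T$ and $b$ are both active with probability at most $\frac54\pi(T)\rho_b$. By Lemma 5(a), these $\rho_b$ sum to at most $k\cdot\frac1{8k}$. So the second condition removes probability less than $\pi(T)/4$.

By Markov's inequality, the third condition removes at most $\pi(T)/4$ once we show
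$$\mathbb E\big[\mathbf 1_{T\text{ active}}\,Y_f(T)\big]\le120k^2\Lambda\,\pi(T).\tag{1}$$

By (G2), the clashing transactions contribute at most $\Lambda/\Pi\le\Lambda\pi(T)$ to the left side. Let $T'$ be good and not clash with $T$, and let $C(T')$ be the set of their common tokens. Distinct tokens held by $T$ or $T'$ have distinct colors. Both transactions are therefore active with probability at most $\frac54\pi(T)\pi(T')/\rho(C(T'))$.

Fix $o\in W(T)$, and let $a\ni o$ be the token of $T$. Classify the writers $T'$ of $o$ by their own token $b\ni o$ and by $X=C(T')\setminus\{a\}$. No token of $X$ contains $o$, so $b\notin X$. By Lemma 5(b), a class has total duration at most $2w_br^{-\|X\|}$. Also $\rho(X)=k^{|X|}r^{-\|X\|}$, and $a\in C(T')$ exactly when $b=a$. Since $X$ ranges over the subsets of at most $k$ tokens,
$$\sum_{T'\text{ writes }o}\frac{p(T')}{\rho(C(T'))}\le2\Big(1+\frac1k\Big)^k\Big(\frac{w_a}{\rho_a}+\sum_{b\ni o}w_b\Big)\le2e(16k+2)\Lambda\le93k\Lambda.$$
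Summing over $o$ bounds the left side of (1) by $(1+\frac54\cdot93k^2)\Lambda\pi(T)$, which proves (1). ∎

### D. Analysis for General Graph

**Lemma 8 (Upper Bound).** *The good transactions can be scheduled with makespan at most $1922k^2\Lambda$.*

*Proof.* Let each good $T$ choose uniformly among its usable frames. Choosing $f$ costs $p(T)$ in coordinate $(o,f)$ for each $o\in W(T)$, so cost vectors have norm at most $k\Lambda/N$. By Lemma 7, the expected cost at $(o,f)$ is at most $4y_f(o)/N$. Lemma 4 gives an assignment in which $o$ has load at most $(4y_f(o)+2k\Lambda)/N$ in frame $f$.

If $o$ is written in $f$, then a token containing $o$ is active, so $f$ is not usable for any reader of $o$. Thus Lemma 2 applies to each frame. For $T$ assigned to $f$, the loads of its written objects in $f$ sum to at most
$$\frac{4Y_f(T)+2k^2\Lambda}{N}\le\frac{1922k^2\Lambda}{N}.$$
Run the $N$ frames one after another. ∎

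**Theorem 1 (Approximation).** *For every shard graph and every batch, a schedule of makespan $O(k\min\{k\log k,\log d\}\cdot L)$ can be computed in deterministic polynomial time. It is an $O(k\min\{k\log k,\log d\})$ approximation to the optimal schedule.*

*Proof.* By Lemma 6, each iteration of Algorithm 1 starts with $\mathrm{load}(A)\le\Lambda$. All durations in $A$ are then at most $\Lambda$, and after Phase 1 they are at most $\Lambda/N$.

Phase 1 takes at most $4k\Lambda\lceil\log N\rceil$ rounds. Phase 2 takes at most $\Lambda$ rounds if $|A|\le N$, and $O(k^2\Lambda)$ rounds otherwise. Since $\log N=O(k\log k)$ and $\Lambda$ halves, the makespan is $O(k^2\log k\cdot L)$.

There are $O(\log L)$ iterations. Tokens, colors and frames are built only when $|\mathcal T|>N\ge k^k$, and then every quantity $k^{O(k)}$ is polynomial in $|\mathcal T|$. So the running time is polynomial even when $k$ is part of the input.

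Return the shorter of this schedule and that of Corollary 1. Lemma 1 gives the ratio. ∎

## VI. A Matching Lower Bound

We construct groups of transactions at different time scales that can hardly overlap. Short transactions write objects called *markers*. An interval that contains many short transactions has many markers written in it, and a long transaction that reads one of them cannot use that interval.

### A. Trains and Markers

Let $q$ divide $n$. A *code* of length $\kappa$ and alphabet size $q$ on $n$ items consists of $\kappa$ maps $c_i$ from the items to $\mathbb Z_q$, each taking every value exactly $n/q$ times. Item $x$ *marks* the $\kappa$ pairs $(i,c_i(x))$. The code is *$\theta$-expanding* if any $u\le\theta q$ items together mark at least $u\kappa/2$ pairs. The next lemma is the usual calculation for random expanders.

**Lemma 9 (Codes).** *If $\kappa\ge2$, $\theta\le1$ and $4e(n/q)\,2^\kappa\theta^{\kappa/2-1}\le1$, then a uniformly random code is $\theta$-expanding with probability at least $2/3$. For $\theta=1/16$ it suffices that $2^\kappa\ge256n/q$.*

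*Proof.* Reveal the symbols of $u\le\theta q$ fixed items one by one. After $j<u$ symbols in one position, the next repeats one of them with probability at most $j(n/q-1)/(n-j)\le u/q$. So at least half of the $u\kappa$ symbols are repeats with probability at most $2^{u\kappa}(u/q)^{u\kappa/2}$. Multiplying by $\binom nu\le(en/u)^u$ gives at most
$$\big[e(n/q)\,2^\kappa(u/q)^{\kappa/2-1}\big]^u\le4^{-u}.$$
These terms sum to at most $1/3$. ∎

A *train* is a set of pairwise conflicting transactions with a common duration that is a power of two. Fix a schedule. The interval of a transaction of duration $p$ contains an interval $[jp/2,(j+1)p/2)$ with $j$ an integer. Choose one and call it the *core* of the transaction. For a train $A$, the union $U(A)$ of the cores has measure $p(A)/2$.

**Lemma 10 (Overlap).** *Fix a schedule, a train $A$ with common duration $p$, and a set $P$ of objects. Suppose that any $u$ members of $A$ together write at least $\delta|P|$ objects of $P$.*

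*Let $Z\subseteq P$ be a random set that misses each fixed subset of $P$ of size at least $\delta|P|$ with probability at most $\beta$. Let $B$ be a random train, possibly depending on $Z$, with a fixed common duration $p'>p$ and with $p(B)=p(A)$. If every member of $B$ reads all of $Z$, then*
$$\mathbb E\,|U(A)\cap U(B)|\le(up/p'+\beta)\,|U(A)|.$$

*Proof.* Divide time into cells $[jp'/2,(j+1)p'/2)$. Every core of $B$ is a cell, and every core of $A$ lies in a cell. Call a cell *crowded* if it contains at least $u$ cores of $A$.

The cells of $U(B)$ that are not crowded contribute at most $(up/p')|U(B)|$ to the intersection. A crowded cell can be a core of $B$ only if $Z$ misses all objects written by the members of $A$ whose cores it contains. This has probability at most $\beta$, so crowded cells contribute at most $\beta|U(A)|$ in expectation. ∎

### B. Construction

Let $\kappa$ be the largest power of $2^{24}$ with $5\kappa\le k$, and assume that $\kappa$ exceeds a suitable absolute constant. Put
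$$\theta=\kappa^{-1/8},\quad h=\kappa^{1/6},\quad H=\kappa^{1/4},\quad q=\kappa^{4h},\quad g=\lceil4\theta^{-1}\ln\kappa\rceil,$$
$$m=\min\{1+\lfloor\log_4d\rfloor,\ \lfloor(\kappa\log\kappa)/100\rfloor\},\qquad\Lambda=q4^m/\kappa.$$

The trains are the nodes of a rooted tree with depths $0,\dots,m-1$. Since $m$ may exceed $k$, a transaction cannot read a separate marker for every ancestor. We therefore cut the tree into *blocks*, by deleting the edges from depth $jh-1$ to depth $jh$ for all $j$, and let the trains of a block share markers.

**Objects.** Each node has $\kappa$ *private* objects and a *near pool* of $\kappa\cdot\kappa$ markers. Each block has a *far pool* of $\kappa\cdot q$ markers.

**Children.** A node $v$ of depth less than $m-1$ has one child for every possible *seed*.

- A seed contains a pair $(\alpha_0,\alpha_1)$ of elements of the field $\{\xi_1,\dots,\xi_{\kappa^2}\}$, which we identify with the near pool of $v$. The pair defines markers $z_i=\alpha_0+\alpha_1\xi_i$. For a uniform seed, these are uniform and pairwise independent.
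- If the children of $v$ begin new blocks, the seed also contains a sequence of $g$ markers from the far pool of the block of $v$.

A block has at most $\sum_{i<h}\kappa^{4i}\le q/\kappa$ nodes.

**Transactions.** A node $v$ of depth $b$ has a set $A_v$ of $q4^{m-1-b}$ transactions with $d(T)=4^b\le d$. Thus $p(A_v)=\kappa\Lambda$.

Fix two $\theta$-expanding codes of length $\kappa$ on $A_v$, with alphabet sizes $\kappa$ and $q$. They exist by Lemma 9, because $|A_v|\le\kappa^{4h+\kappa/50}$ and $\theta^{\kappa/2-1}=\kappa^{1/8-\kappa/16}$. Each $T\in A_v$ makes the following accesses.

1. It writes one private object of $v$ and reads the others. Each private object gets the same number of writers. This makes $A_v$ a train.
2. It writes the pairs that it marks under the first code in the near pool of $v$. It writes those under the second code in the far pool of its block.
3. For its ancestor $t$ levels above, where $1\le t\le H$, it reads the markers $z_1,\dots,z_{r_t}$ of the seed through which the path to $v$ leaves that ancestor. Here $r_t=\lceil\kappa/2^t\rceil+\sqrt\kappa$.
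4. For each earlier block on the path to $v$, it reads the $g$ far markers of the seed through which the path leaves that block.

The number of accesses is at most
$$3\kappa+\kappa+H(1+\sqrt\kappa)+gm/h=4\kappa+o(\kappa)\le k.$$
Private objects and near markers have load $\Lambda$. A far marker has load at most $(q/\kappa)(\kappa\Lambda/q)=\Lambda$. All durations are at most $4^m\le\Lambda$. Hence $L=\Lambda$.

### C. Analysis for Star Instances

**Theorem 2 (Lower Bound).** *For all $k,d\ge2$ there is a star instance, with at most $k$ accesses per transaction and all $d(T)\le d$, on which every schedule has makespan $\Omega(k\min\{k\log k,\log d\}\cdot L)$.*

*Proof.* For $k$ below any fixed constant, Lemma 1 suffices. Otherwise take the instance above and a schedule of makespan $M$. Follow a random path $v_0,\dots,v_{m-1}$ from the root, choosing each seed uniformly. Let $U_b=U(A_{v_b})$, which has measure $\sigma=\kappa\Lambda/2$. Condition on $v_b$, and apply Lemma 10 to $A_{v_b}$ and $A_{v_{b+t}}$.

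(i) *Case $t\le H$.* Use the near pool of $v_b$, with $u=\min\{3^t,\theta\kappa\}$ and $\delta=u/(2\kappa)$. By Chebyshev's inequality we may take
$$\beta=\frac1{r_t\delta}\le2(2/3)^t+2\kappa^{-3/8}.$$
Therefore
$$\mathbb E|U_b\cap U_{b+t}|\le\big((3/4)^t+2(2/3)^t+2\kappa^{-3/8}\big)\sigma.$$

(ii) *Case $t>H$.* Since $H\ge h$, the path has left the block of $v_b$. Use the far pool of that block, with $u=\theta q$ and $\delta=\theta/2$. The $g$ markers that are read are independent and uniform, so we may take $\beta=e^{-g\theta/2}\le\kappa^{-2}$. Also $u/4^t\le\kappa^{4h}/4^H\le\kappa^{-2}$. Therefore
$$\mathbb E|U_b\cap U_{b+t}|\le2\kappa^{-2}\sigma.$$

For each $b$, these bounds sum to at most $(3+4+2\kappa^{-1/8}+2m\kappa^{-2})\sigma\le8\sigma$.

Let $X=\sum_b\mathbf 1_{U_b}$, a function on $[0,M]$. Then $\int X=m\sigma$ and $\mathbb E\int X^2\le17m\sigma$. The Cauchy–Schwarz inequality gives $(m\sigma)^2\le M\int X^2$ for every path. Hence
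$$M\ge\frac{m\sigma}{17}=\frac{m\kappa L}{34}.\qquad∎$$

## VII. Approximation Hardness

Theorem 2 limits any analysis that compares a schedule with $L$. We now show that, unless NP = ZPP, no other method improves the exponent of $k$.

### A. Hard Graphs of Small Degree

We use Khot's theorem [18], in the form used in [17]. For every sufficiently large constant $K$ there is a constant $\Delta_0$ for which the following problem is NP-hard. Given a graph of maximum degree at most $\Delta_0$, distinguish the case in which it is $K$-colorable (*yes*) from the case in which every independent set has at most a $K^{-(\log K)/25}$ fraction of the vertices (*no*).

**Lemma 11 (Degree Reduction).** *For every $\epsilon\in(0,1)$ and every sufficiently large constant $\Delta$, there is a randomized polynomial-time reduction from an NP-hard problem to graphs $G$ of maximum degree at most $\Delta$ with two properties.*

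- *In the yes case, $G$ can always be colored with at most $\Delta^\epsilon$ colors.*
- *In the no case, with probability at least $1/2$, every independent set of $G$ has at most a $\Delta^{\epsilon-1}$ fraction of the vertices.*

*Proof.* Fix $K$ so large that $\alpha=K^{-(\log K)/25}$ satisfies $K\le\alpha^{-\epsilon}$. Let $(V_0,E_0)$ be an instance of Khot's problem. For a constant $t$, put
$$\gamma=\alpha^t,\qquad F=|V_0|^{t-1},\qquad y=\lceil\gamma F\rceil,\qquad J_0=\lceil3\gamma^{-1}\ln(e/\gamma)\rceil.$$

Take the union of $J_0$ random perfect matchings between two sets of size $F$. The probability that some two subsets of size $y$, one on each side, have no edge between them is at most $(e/\gamma)^{2y}e^{-\gamma yJ_0}<1/2$.

The vertex set of $G$ is $V_0^t$. For each position $i$ and each $uv\in E_0$, place a copy of this bipartite graph between $\{x:x_i=u\}$ and $\{x:x_i=v\}$. The maximum degree is at most $t\Delta_0J_0$. In the yes case, coloring every position separately gives a proper coloring with $K^t$ colors.

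In the no case, suppose that the bipartite graph has no such pair of subsets, and let $I$ be independent in $G$. Call $u$ *heavy at $i$* if at least $\gamma F$ members of $I$ have $x_i=u$. The vertices heavy at $i$ are independent in $(V_0,E_0)$. So at most an $\alpha^t$ fraction of all tuples are heavy in every position. The other members of $I$ form at most a $t\gamma$ fraction of all tuples. Hence $I$ has density at most $(t+1)\alpha^t$.

Take the largest $t$ with $t\Delta_0J_0\le\Delta$. Then $\Delta^{1-o(1)}\le\alpha^{-t}\le\Delta$ and $t=O(\log\Delta)$, and both properties follow. ∎

### B. Construction

We use $G$ twice, once within each time scale and once between time scales.

Fix $\epsilon\in(0,1/3)$ and a sufficiently large constant $k$. Put
$$\Delta=\lfloor k^{1-\epsilon}\rfloor,\qquad\mu=\Delta^{\epsilon-1},\qquad g=\lfloor1/(16\mu)\rfloor,$$
and let $\lambda$ be the power of two in $[k^5,2k^5)$. Let $G=(V,E)$ consist of $g$ disjoint copies of the graph of Lemma 11, so that $g$ divides $n=|V|$. Greedily compute a proper coloring $b:V\to\{0,\dots,\Delta\}$.

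**Groups.** Choose a random code on $V$ of length $J=\lceil\log(256g)\rceil$ and alphabet size $n/g$. The vertices that mark a given pair form a *group*. There are $Jn/g$ groups of size $g$, and each vertex lies in $J$ of them. By Lemma 9, with probability at least $2/3$,
$$\text{every set of }u\le\mu n\text{ vertices meets at least }uJ/2\text{ groups.}\tag{2}$$
Number the members of each group by $\mathbb Z_g$.

**Seeds and copies.** Let $\kappa=\lceil\log(256\lambda^\Delta)\rceil=O(\Delta\log k)$. For each $j\in\{0,\dots,\Delta\}$, fix a $\frac1{16}$-expanding code $c^j$ of length $\kappa$ and alphabet size $g$ on $g\lambda^{\Delta-j}$ items. These codes exist by Lemma 9 and have constant size.

A *seed* is a sequence of $\lceil256\ln k\rceil$ elements of $\{1,\dots,\kappa\}\times\mathbb Z_g$. Let $C(v)$ be the set of vertices other than $v$ that can be reached from $v$ along a path on which $b$ decreases. A *copy* of $v$ is a pair $\hat v=(v,\phi)$, where $\phi$ assigns a seed to every vertex of $C(v)$. Each vertex has a constant number of copies.

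**Objects.** A copy $\hat v$ has a private object $o(\hat v,x)$ for each $x\in V$. For each group $Y$ it has a pool $P(\hat v,Y)$ of markers indexed by $\{1,\dots,\kappa\}\times\mathbb Z_g$.

**Transactions.** For each copy $\hat v=(v,\phi)$ and each $x\in V$, there is a train $A(\hat v,x)$ of $g\lambda^{\Delta-b(v)}$ transactions with $d(T)=\lambda^{b(v)}$. Its total duration is $\Lambda=4g\lambda^\Delta$. Its $\tau$-th transaction makes the following accesses.

1. It writes $o(\hat v,x)$, and reads $o(\hat v,x')$ for every neighbor $x'$ of $x$.
2. For each group $Y\ni x$, it writes the $\kappa$ markers $(i,\,c^{b(v)}_i(\tau)+j)$ of $P(\hat v,Y)$, where $j$ is the number of $x$ in $Y$.
3. For each group $Y\ni x$ and each neighbor $v'$ of $v$ with $b(v')<b(v)$, it reads the markers listed in $\phi(v')$ from the pool $P\big((v',\phi|_{C(v')}),Y\big)$.

A transaction makes $O(\Delta\log^2k)\le k$ accesses, and the instance has size $O(n^2)$.

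### C. Analysis for Star Instances

**Lemma 12 (Upper Bound).** *In the yes case there is a schedule of makespan at most $\Delta^{2\epsilon}\Lambda$.*

*Proof.* Take a proper coloring $\chi$ of $G$ with at most $\Delta^\epsilon$ colors. Reserve a window of length $\Lambda$ for each ordered pair of colors. Run $A(\hat v,x)$ in order of $\tau$ in the window of $(\chi(v),\chi(x))$.

A reader and a writer of the same object lie in different windows, because their vertices $x$ or their vertices $v$ are adjacent. The writers of a private object form one train. Two writers of one pool belong to the same copy and have the same duration. If they overlap in time, they have the same $\tau$ and different numbers in the group, so they write different markers. ∎

**Lemma 13 (Lower Bound).** *Suppose that (2) holds and that every independent set of $G$ has at most $\mu n$ vertices. Then every schedule has makespan at least $g\Lambda/(8\mu)$.*

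*Proof.* Define a graph $\mathcal H$ on $V\times V$ with two kinds of edges.

- Join $(v,x)$ and $(v,x')$ if $xx'\in E$.
- Join $(v,x)$ and $(v',x')$ if $vv'\in E$ and some group contains both $x$ and $x'$, which may be equal.

Let $I$ be independent in $\mathcal H$. Each set $I_v=\{x:(v,x)\in I\}$ is independent in $G$, so by (2) it meets at least $J|I_v|/2$ groups. For a fixed group, the vertices $v$ for which $I_v$ meets it are also independent in $G$. Double counting gives $J|I|/2\le(Jn/g)\mu n$, that is,
$$|I|\le2\mu n^2/g.\tag{3}$$

Fix a schedule of makespan $M$. Choose independent uniform seeds $\phi(v)$ for all $v\in V$. They select one copy $\hat v=(v,\phi|_{C(v)})$ of each vertex. Let $U(v,x)=U(A(\hat v,x))$, which has measure $\Lambda/2$. Along an edge of the first kind, these sets are disjoint.

Consider an edge of the second kind, with $b(v')<b(v)$ and $x,x'\in Y$. Condition on all seeds except $\phi(v')$. This fixes the train $A(\hat v',x')$. It writes a shifted copy of an expanding code in $P(\hat v',Y)$, so any $\lfloor g/16\rfloor$ of its members write at least $1/64$ of that pool.

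Every member of $A(\hat v,x)$ reads the markers $\phi(v')$ of the same pool. They miss a fixed set of that density with probability at most $k^{-4}$. By Lemma 10,
$$\mathbb E|U(v',x')\cap U(v,x)|\le(g/\lambda+k^{-4})\Lambda/2\le k^{-4}\Lambda.$$
There are at most $n^2\Delta Jg\le n^2k^3$ such edges.

At any moment, call $(v,x)$ *busy* if the moment lies in $U(v,x)$. Deleting one endpoint of every edge between busy vertices leaves an independent set. We apply (3), integrate over $[0,M]$ and take expectations:
$$\frac{n^2\Lambda}2\le\frac{2\mu n^2}gM+\frac{n^2\Lambda}k.$$
For $k\ge4$ this gives the claim. ∎

**Theorem 3 (Hardness).** *For every $\epsilon>0$ and every sufficiently large constant $k$, no deterministic polynomial-time algorithm gives a $k^{2-\epsilon}$ approximation to the optimal schedule on star instances, unless NP = ZPP.*

*Proof.* It suffices to treat the ratio $k^{2-6\epsilon}$ for $\epsilon\in(0,1/3)$. The bounds of Lemmas 12 and 13 differ by a factor $\Omega(\Delta^{2-4\epsilon})$, which exceeds $k^{2-6\epsilon}$ for large $k$.

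Run the supposed algorithm on the constructed instance, and accept if its makespan is less than $g\Lambda/(8\mu)$. A yes instance is always accepted. A no instance satisfies the hypotheses of Lemma 13 with probability at least $\frac12\cdot\frac23$, and is then rejected. Hence NP $\subseteq$ coRP, which implies NP = ZPP. ∎

## VIII. Conclusions

Under the commit procedure of [1], the write load and the longest duration determine the optimal makespan up to a factor that depends only on $k$. The worst-case factor is $\Theta(k\min\{k\log k,\log d\})$. Running the buckets one after another is therefore asymptotically optimal in the worst case while $d\le k^{O(k)}$, and larger distances cost nothing more. For large constant $k$, the best polynomial-time approximation ratio is $k^{2\pm o(1)}$ unless NP = ZPP.

The constants in our proofs are large, and we make no claim about practical running times. The lower bounds do not cover multiversion reads or stateful leaders. It remains open whether the guarantee of Theorem 1 can be reached by a distributed scheduler, or when transactions arrive online.
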